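# A sharp shape threshold for the intercept of the spline likelihood estimator in generalized Pareto regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood for the generalized Pareto distribution (GPD) is regular when the shape exceeds $-1/2$. We show that this range does not carry over to the parametric part of the spline estimator in extreme value generalized additive models. Our example has $n$ exactly GPD exceedances, one uniform covariate and a constant true shape $\gamma_0\in(-1/2,-1/3)$. Shape and log-scale are fitted by splines on $K\le n^{1-\theta}$ equal intervals, for some $\theta>0$, with light nonrandom penalties. If the true scale is constant and $K\to\infty$, the intercept of the fitted shape has a negative asymptotic bias of exact order $(K/n)^{(1+\gamma_0)/(2|\gamma_0|)}$. If the log-scale ranges over a ball of $C^\zeta$, with $\zeta$ at most the spline order, some tuning gives the usual normal limit uniformly if and only if $\gamma_0>-2\zeta/(4\zeta+1)$. Below this threshold we find the exact best worst-case rate of the estimator. It is slower than $n^{-1/2}$, although another estimator attains $n^{-1/2}$.

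## 1 Introduction

The generalized Pareto distribution (GPD) is the standard model for exceedances over a high threshold. Its maximum likelihood estimator is asymptotically normal when the shape exceeds $-1/2$ (Smith 1985, 1987; Drees et al. 2004). Davison and Smith (1990) let the parameters depend linearly on covariates. Chavez-Demoulin and Davison (2005) used generalized additive models (GAM), which are now routinely fitted by penalized splines (Youngman 2022).

Yoshida (2023) developed an asymptotic theory for this spline estimator. Two of its statements concern negative shapes. The $L_\infty$-rate requires an extra condition, which at the optimal number of knots becomes $\gamma_0>-m/(2m+1)$, where $m$ is the penalty order (Theorem 2 and Remark 5 there). The parametric part, in contrast, is stated to be root-$n$ normal for all $\gamma_0>-1/2$, provided that there are enough knots (Theorem 4 there). We ask how far down in $\gamma_0$ these conclusions really extend.

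Estimating many nuisance parameters can bias a likelihood estimator (Neyman and Scott 1948). In smooth models with $K$ parameters this leads to conditions such as $K^2/n\to0$ (Portnoy 1988). For the GPD without covariates, Giles et al. (2016) computed the bias of order $1/n$. Their formula has a pole at shape $-1/3$ and does not apply below it; see also Belzile and Davison (2022). Recent theory for extreme value models with many parameters concerns lasso-type estimators (Chen and Zhou 2026; Yoshida et al. 2026). We know of no earlier result on the bias of the spline estimator for shapes between $-1/2$ and $-1/3$.

We treat this range in an example with one uniform covariate, exact GPD exceedances and a constant true shape. The tuning parameters are nonrandom, the penalties are no larger than Yoshida (2023) allows, and $K\le n^{1-\theta}$. In this example the two statements change places. The $L_\infty$-rate needs no extra condition on the shape, whereas the parametric part has a bias of fractional order, which we compute. For a constant scale, the usual normal limit holds exactly when $K=o(n^{(1+2\gamma_0)/(1+\gamma_0)})$. For a nonconstant scale, too few knots can produce a bias of the opposite sign. Over a ball of $C^\zeta$, the two requirements are compatible exactly when $\gamma_0>-2\zeta/(4\zeta+1)$.

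Section 2 describes the example and Section 3 the estimator. Section 4 gives the conditions and the main results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The GPD with negative shape

For $\gamma<0$, the GPD has density
$$
h(y|\gamma,\sigma)=\sigma^{-1}(1+\gamma y/\sigma)^{-1/\gamma-1},\qquad 0<y<-\sigma/\gamma .
$$
Throughout, $\gamma_0\in(-1/2,-1/3)$ is fixed, and
$$
\alpha=-1/\gamma_0\in(2,3),\qquad a=\alpha-1,\qquad w=(\alpha,1)^\top .
$$
The vector $w$ is the gradient of the log-endpoint with respect to $(\gamma,\log\sigma)$. The Fisher information $\mathcal I$ for these parameters is finite and positive definite (Smith 1987), with
$$
\mathcal I^{-1}=(1+\gamma_0)\begin{pmatrix}1+\gamma_0&-1\\-1&2\end{pmatrix},\qquad
\mathcal I^{-1}w=\frac{a(\alpha-2)}{\alpha}\begin{pmatrix}1\\-1\end{pmatrix}.\tag{1}
$$

### 2.2 Peak over threshold

We observe i.i.d. pairs $(Y_i,Z_i)$, $i=1,\dots,n$. The covariate $Z_i$ is uniform on $[0,1]$, and $Y_i$ has conditional density $h(\cdot|\gamma_0,\sigma_0(Z_i))$. The function $\sigma_0$ may depend on $n$, so that our results give uniform statements.

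This is the most favorable case of the peak over threshold model. Suppose that $N$ responses are conditionally GPD, and take the conditional $(1-p_N)$-quantile as the threshold. Given their number $n\approx Np_N$, the exceedances form a sample of the above type, and the GPD approximation causes no bias.

## 3 Extreme Value Generalized Additive Models

Let $\mathcal S$ be the space of splines of degree $\xi\ge1$ with simple knots dividing $[0,1]$ into $K$ equal intervals. Fix $1\le m\le\xi$. For $(\gamma,\log\sigma)\in\mathcal S\times\mathcal S$, put
$$
L=-\sum_{i=1}^n\log h(Y_i|\gamma(Z_i),\sigma(Z_i))+n\lambda\int_0^1\{\gamma^{(m)}\}^2+n\nu\int_0^1\{(\log\sigma)^{(m)}\}^2,
$$
with $L=\infty$ if an observation lies outside the fitted support. This is the criterion of Yoshida (2023) with an intercept and one smooth covariate. The smoothing parameters there equal ours multiplied by $n/N$.

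The criterion is unbounded below once shapes less than $-1$ are admitted. As usual, we therefore consider roots near the truth. A *local solution* is a stationary point $(\hat\gamma,\log\hat\sigma)$ at which $L$ is finite and
$$
\|\hat\gamma-\gamma_0\|_\infty+\|\log\hat\sigma-\log\sigma_0\|_\infty\le\varepsilon_0,
$$
where $\varepsilon_0>0$ is a sufficiently small constant. All results hold for every choice of local solution. Since the smooth components of a GAM are centered, the parametric part consists of
$$
\hat\beta=\int_0^1\hat\gamma,\qquad \hat u=\int_0^1\log\hat\sigma .
$$
Their targets are $\gamma_0$ and $u_0=\int_0^1\log\sigma_0$.

## 4 Asymptotic Theory

### 4.1 General condition

Let $\Pi$ be the $L_2$-projection onto $\mathcal S$, and define
$$
b=\log\sigma_0-\Pi\log\sigma_0,\qquad A=\|b\|_\infty,\qquad k=n/K,
$$
$$
r=(\log n/k)^{1/2}+A,\qquad \Delta=k(k^{-1/2}+A)^{\alpha+1}.
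$$
In each of the following conditions, $\theta$ is some positive constant.

- **(A1)** $K,\lambda,\nu$ are nonrandom, $1\le K\le n^{1-\theta}$, $\lambda,\nu\ge0$ and $(\lambda+\nu)K^{2m}=O(1)$.
- **(A2)** $A\to0$, and either $\nu=0$ or $\Pi\log\sigma_0$ is constant.
- **(A3)** $K\to\infty$, and either $A=O(k^{-1/2})$ or $n^\theta\le nA^\alpha\le Kn^{-\theta}$.

The bound on the penalties in (A1) is that of condition (C5) in Yoshida (2023). Under (A2), the penalty vanishes at the projection of the truth. Condition (A3) is used only for the explicit bias formula.

Let $B=(B_1,\dots,B_{K+\xi})^\top$ be the $B$-spline basis with $\sum_jB_j=1$, and let $\mathbf B=B\otimes I_2$. Let $P$ be the Hessian of the penalty in this basis, and put
$$
H_0=n\int_0^1\mathbf B\mathcal I\mathbf B^\top,\qquad H=H_0+P .
$$
The leverage and the linearized variance of the fitted log-endpoint are
$$
g(z)=w^\top\mathbf B(z)^\top H^{-1}\mathbf B(z)w,\qquad
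s^2(z)=w^\top\mathbf B(z)^\top H^{-1}H_0H^{-1}\mathbf B(z)w\le g(z).
$$
Finally, for $g>0$ and $y\in\mathbb R$, define
$$
\Lambda_g(y)=\frac{\sqrt{y^2+4ag}-y}{2g},\qquad
\Phi(g,y)=\alpha\int_0^\infty\Big\{\Lambda_g(v+y)-\frac av+\frac{ay}{v^2}\Big\}v^{\alpha-1}dv .
$$
The integral converges because $2<\alpha<3$. We write $\mathcal N$ for a standard normal variable.

### 4.2 Main results

We begin with existence and uniform convergence.

**Theorem 1.** *Suppose (A1) and (A2). There is a constant $C$ such that, with probability tending to one, some local solution is a local minimizer of $L$, and every local solution satisfies*
$$
\|\hat\gamma-\gamma_0\|_\infty+\|\log\hat\sigma-\log\sigma_0\|_\infty\le C\{(K\log n/n)^{1/2}+A\}.
$$

Thus, in this example, the $L_\infty$-rate needs no condition linking $K$ to $\gamma_0$. The parametric part behaves differently.

**Theorem 2.** *Suppose (A1)–(A3). Then*
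$$
\begin{pmatrix}\hat\beta-\gamma_0\\ \hat u-u_0\end{pmatrix}
=n^{-1/2}\mathbf N_n+\mu_n\begin{pmatrix}1\\-1\end{pmatrix}+o_P(n^{-1/2}+\Delta),
$$
*where $\mathbf N_n\xrightarrow{D}N_2(0,\mathcal I^{-1})$ and*
$$
\mu_n=\frac{a(\alpha-2)}{\alpha}\int_0^1E\,\Phi\big(g(z),\,s(z)\mathcal N-b(z)\big)\,dz=O(\Delta).
$$

The bias $\mu_n$ is present even when the covariate has no effect.

**Theorem 3.** *Suppose that $\sigma_0$ is constant, (A1) holds and $K\to\infty$. Then*
$$
\mu_n=-C_n(K/n)^{(1+\gamma_0)/(2|\gamma_0|)},
$$
*where $C_n$ is positive and bounded away from zero and infinity. Put $\kappa=(1+2\gamma_0)/(1+\gamma_0)$. The limit*
$$
\sqrt n(\hat\beta-\gamma_0)\xrightarrow{D}N(0,(1+\gamma_0)^2)\tag{2}
$$
*holds if and only if $K=o(n^\kappa)$. If $K/n^\kappa\to\infty$, then $\sqrt n(\hat\beta-\gamma_0)\to-\infty$ in probability.*

The exponent $\kappa$ falls from $1/2$ to $0$ as $\gamma_0$ falls from $-1/3$ to $-1/2$.

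**Remark 1.** Theorem 4 of Yoshida (2023) asserts (2) when $K/n^{1/(2m)}\to\infty$. If $\gamma_0\le-(2m-1)/(4m-1)$, Theorem 3 shows that (2) fails for every such $K\le n^{1-\theta}$. For the usual $m=2$, this means $\gamma_0\le-3/7$. The remainder in the proof there involves the product of the score and its derivative, which is not integrable in our range.

We read the concavity condition (C1) of that paper as positivity of the Fisher information, in line with the comment that follows it. Global concavity cannot hold, since the expected log-likelihood behaves like $-\log\gamma$ as $\gamma\to\infty$.

One might hope to avoid the bias by using fewer knots. The next theorem determines when this is possible. For an integer $1\le\zeta\le\xi+1$, let
$$
\mathcal F=\Big\{f\in C^\zeta[0,1]:\max_{0\le j\le\zeta}\|f^{(j)}\|_\infty\le1\Big\},\qquad
q=\frac{\zeta}{2\zeta+1}\cdot\frac{1+\gamma_0}{|\gamma_0|},\qquad
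\gamma_*=-\frac{2\zeta}{4\zeta+1}.
$$
The sign of $q-1/2$ is that of $\gamma_0-\gamma_*$.

**Theorem 4.**

*(i) Let $\lambda=\nu=0$ and $K\asymp n^{1/(2\zeta+1)}$. For every sequence $\log\sigma_0\in\mathcal F$,*
$$
\hat\beta-\gamma_0=O_P(n^{-1/2}+n^{-q}),
$$
*and (2) holds if $\gamma_0>\gamma_*$.*

*(ii) Let $\gamma_0\le\gamma_*$. For every sequence $(K,\lambda,\nu)$ satisfying (A1), there is a sequence $\log\sigma_0\in\mathcal F$ satisfying (A2) along which (2) fails. If $\gamma_0<\gamma_*$, then along this sequence, for some constant $C$,*
$$
P\big(|\hat\beta-\gamma_0|\ge n^{-q}/C\big)\to1 .
$$

Hence, below $\gamma_*$, the best worst-case rate over all tunings in (A1) is exactly $n^{-q}$. The threshold is $-2/5$ for $\zeta=1$, $-4/9$ for $\zeta=2$ and $-8/17$ for $\zeta=4$. It approaches the parametric threshold $-1/2$ only as $\zeta\to\infty$.

The last result shows that the loss is due to the likelihood criterion, and that the data contain enough information.

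**Theorem 5.** *For each $\gamma_0\in(-1/2,-1/3)$ and $\varepsilon>0$, there is a one-step moment estimator $\tilde\beta$ such that $\sqrt n(\tilde\beta-\gamma_0)\xrightarrow{D}N(0,v_0)$ for every sequence $\log\sigma_0\in\mathcal F$, where $v_0\le(1+\gamma_0)^2+\varepsilon$.*

Like $\hat\beta$, this estimator averages a fitted shape function that is allowed to vary with the covariate.

## 5 Conclusion

A finite Fisher information does not ensure root-$n$ behavior of the parametric part in extreme value GAMs. In a one-covariate example with constant shape in $(-1/2,-1/3)$, we obtained the bias of the spline estimator, the admissible number of knots and the shape threshold $-2\zeta/(4\zeta+1)$.

Any general theorem that covers this example must respect these limits. We have not shown that the same conditions suffice with several covariates or a varying true shape. Heavier penalties and data-driven tuning are also not covered.

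## Appendix A. Outline of proof of theorems

Write $Y_i=\alpha\sigma_0(Z_i)(1-V_i)$. Then $V_i$ has density $\alpha v^{\alpha-1}$ on $(0,1)$ and is independent of $Z_i$. Parametrize
$$
(\gamma(z),\log\sigma(z))^\top=(\gamma_0,\Pi\log\sigma_0(z))^\top+c(z),\qquad
c(z)=\mathbf B(z)^\top c=\sum_jB_j(z)c_j,
$$
with $c_j\in\mathbb R^2$. The error at $Z_i$ is $x_i=c(Z_i)-b(Z_i)e_2$, where $e_2=(0,1)^\top$. By (A2), up to an additive constant,
$$
L(c)=\sum_i\ell(V_i,x_i)+\tfrac12c^\top Pc,
$$
where, for $x=(x^{(1)},x^{(2)})^\top$,
$$
\ell(v,x)=x^{(2)}-\Big(\frac{\alpha}{1-\alpha x^{(1)}}-1\Big)\log D(v,x),\qquad
D(v,x)=1-(1-v)(1-\alpha x^{(1)})e^{-x^{(2)}} .
$$
Put $D_i=D(V_i,x_i)$ and $f_i=a/D_i$. Since $\int b=0$, a local solution satisfies $(\hat\beta-\gamma_0,\hat u-u_0)^\top=\int c$.

Given a level $t$, we call observation $i$ *close* if $V_i\le t$. The other observations admit a Taylor expansion. A close observation instead pushes the fitted endpoint upward with weight $f_i$ (Lemmas 2 and 3). The sign of this push gives the uniform bound in Lemma 4, through exponential weights in the manner of Agmon (1982).

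For Theorem 2, we choose $t$ so that most close observations are far from each other. Their weights then solve scalar quadratic equations, up to small errors. This step adapts the leave-one-out description of residuals in El Karoui et al. (2013). Averaging the solutions gives $\mu_n$.

Below, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. The constants in Appendix B depend only on $\alpha$, $\xi$ and the bound on $(\lambda+\nu)K^{2m}$.

## Appendix B. Lemmas

Conditions (A1) and (A2) are assumed throughout. We use the following facts from de Boor (2001). The $B_j$ are nonnegative, and each is supported on at most $\xi+1$ knot intervals. Moreover,
$$
\|c(\cdot)\|_\infty\asymp|c|_\infty,\quad \|c'\|_\infty\le CK|c|_\infty,\quad
\int|c(z)|^2dz\asymp|c|^2/K,\quad \int|c^{(m)}(z)|^2dz\le CK^{2m-1}|c|^2 .
$$
Every $f\in\mathcal F$ is within uniform distance $CK^{-\zeta}$ of $\mathcal S$.

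**Lemma 1.** *The matrix $H$ has bounded bandwidth and spectrum in $[k/C,Ck]$. Further,*
$$
|(H^{-1})_{jl}|\le Ck^{-1}e^{-|j-l|/C},\qquad
|\mathbf B(z)^\top H^{-1}\mathbf B(z')|\le Ck^{-1}e^{-K|z-z'|/C},\qquad g(z)\asymp k^{-1}.
$$
*If $\log\sigma_0\in\mathcal F$, then $A\le CK^{-\zeta}$.*

*Proof.* The first claim follows from the facts above and (A1). Demko et al. (1984) show that the entries of the inverse of a positive definite band matrix are bounded by the norm of the inverse times a factor decaying geometrically in $|j-l|$. The constants depend only on the bandwidth and the condition number. This gives the two decay bounds, and $g\asymp k^{-1}$ because $|B(z)|\asymp1$. The same result for $\int BB^\top$ shows that $\Pi$ is uniformly bounded in the supremum norm, which gives the last claim. ∎

Let $S(v)=\nabla\ell(v,0)$ and $J(v)=\nabla^2\ell(v,0)$, with derivatives taken in $x$. Then $|S(v)|\le C/v$, $|J(v)|\le C/v^2$, $ES(V)=0$ and $EJ(V)=ES(V)S(V)^\top=\mathcal I$. Put $S_t(v)=S(v)1\{v>t\}$ and $J_t(v)=J(v)1\{v>t\}$.

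**Lemma 2.** *There are constants $M\ge1$ and $t_0>0$ such that the following hold for $t\le t_0$ and $|x|_\infty\le t/M$.*

*(a) If $v>t$, then $\nabla\ell(v,x)=S(v)+J(v)x+O(|x|^2v^{-3})$.*

*(b) If $v\le t$ and $D=D(v,x)>0$, then*
$$
D=v+w^\top x+O(t|x|),\qquad \nabla\ell(v,x)=-\frac aD\{w+O(t\log(1/t))\}.
$$

*Proof.* Choose $M$ so that $|D-v|\le t/2$. In (a), $D\ge v/2$ on the segment from $0$ to $x$, so the third derivatives are $O(v^{-3})$.

In (b), $\nabla D=w+O(t)$, and the coefficient of $-\log D$ is $a+O(t)$. The other terms of the gradient are $O(\log(1/D))$. This is $D^{-1}O(t\log(1/t))$ because $D\le2t$. ∎

For dyadic $t\in[r,t_0]$, define
$$
\delta_t=t^{\alpha-2}+\frac{\log n}{kt^2},\qquad
U=\sum_i\{\mathbf B(Z_i)S_t(V_i)-E[\mathbf B(Z)S_t(V)]\},
$$
$$
\Gamma_j=\sum_\phi\Big|\sum_iB_j(Z_i)\phi(Z_i)J_t(V_i)-n\mathcal I\int B_j\phi\Big|+t\sum_{V_i>t}B_j(Z_i)V_i^{-3}.
$$
Here $\phi$ runs over the $B_l$ with $|l-j|\le\xi$ and, if $A>0$, over $b/A$.

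**Lemma 3.** *We have $E\Gamma_j^2\le C(kt^{\alpha-4}+k^2t^{2\alpha-4})$. There is an event $\mathcal E$, with probability tending to one, on which the following hold for all dyadic $t\in[r,t_0]$:*

- *$|U|_\infty\le C(k\log n)^{1/2}\le Ckr$ and $\max_j\Gamma_j\le Ck\delta_t$;*
- *each knot interval contains at most $Ckt^2\delta_t$ close observations.*

*If $L(c)<\infty$ and $|c|_\infty+A\le t/M$, then*
$$
\nabla L(c)=Hc+U-\sum_{V_i\le t}f_i\mathbf B(Z_i)w_i+R,\tag{3}
$$
*where $w_i=w+O(t\log(1/t))$ and $|R_j|\le C\{kt^{\alpha-1}+(|c|_\infty+A)\Gamma_j\}$.*

*Proof.* Each term of $\Gamma_j$ is the norm of an i.i.d. sum with mean $O(kt^{\alpha-2})$, variance $O(kt^{\alpha-4})$ and summands $O(t^{-2})$. This gives the moment bound. By Bernstein's inequality, with probability $1-O(n^{-3})$,
$$
\Gamma_j\le C\{kt^{\alpha-2}+(kt^{\alpha-4}\log n)^{1/2}+t^{-2}\log n\}\le Ck\delta_t .
$$
Each coordinate of $U$ has variance $O(k)$ and summands $O(1/t)$, and $t^{-1}\log n\le(k\log n)^{1/2}$. The number of close observations in a knot interval is binomial with mean $kt^\alpha$. Bernstein's inequality applies to both. A union bound over $O(K\log n)$ events gives $\mathcal E$.

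Formula (3) follows from Lemma 2, $|ES_t(V)|\le Ct^{\alpha-1}$ and $\int B_jb=0$. ∎

Let $\mathcal B=\{c:|c|_\infty\le\rho_0\}$. Call $c\in\mathcal B$ *critical* if $L(c)<\infty$ and $(c'-c)^\top\nabla L(c)\ge0$ for all $c'\in\mathcal B$.

**Lemma 4.** *There are constants $\rho_0>0$ and $C_1\ge1$ such that, on $\mathcal E$, every critical $c$ satisfies $|c|_\infty\le C_1r$.*

*Proof.* Suppose that $\rho=|c|_\infty>C_1r$, and let this maximum be attained in block $j_0$. Take a dyadic $t\in[2M\rho,4M\rho)$. For constants $C_0\ge1$ and $0<\epsilon\le1/C_0$, put
$$
\omega_j=e^{-\epsilon|j-j_0|},\qquad \pi_j=\omega_j(c_j-C_0\epsilon\rho e_2).
$$
Note that $\sum_j\omega_j\le C/\epsilon$. The block $c_j-\pi_j$ is a convex combination of $c_j$ and $C_0\epsilon\rho e_2$. Hence $c-\pi\in\mathcal B$, and so $\pi^\top\nabla L(c)\le0$. We use (3) to contradict this.

*Close observations.* Put $\bar\omega_i=\sum_jB_j(Z_i)\omega_j$. Then $\omega_j=\bar\omega_i(1+O(\epsilon))$ whenever $B_j(Z_i)\ne0$. By Lemma 2(b), $V_i\ge0$ and $w^\top e_2=1$,
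$$
w_i^\top\pi(Z_i)\le\bar\omega_i\big[D_i-C_0\epsilon\rho+C\{\epsilon\rho+A+\rho t\log(1/t)\}\big],
$$
where $C$ does not depend on $C_0$. Fix $C_0=3C$. If $C_1\ge1/\epsilon$ and $\rho_0$ is so small that $t\log(1/t)\le\epsilon$, the right side is at most $\bar\omega_iD_i$. Since $f_i>0$ and $f_iD_i=a$,
$$
\sum_{V_i\le t}f_iw_i^\top\pi(Z_i)\le a\sum_{V_i\le t}\bar\omega_i\le Ck\rho^2\delta_t/\epsilon .
$$

*The quadratic term.* Put $y_j=\omega_j^{1/2}c_j$, so that $|y|\ge\rho$. On the band of $H$ we have $\omega_j/\omega_l=1+O(\epsilon)$. Therefore
$$
\sum_j\omega_jc_j^\top(Hc)_j\ge y^\top Hy-C\epsilon k|y|^2 .
$$
The Cauchy–Schwarz inequality gives $C_0\epsilon\rho\sum_j\omega_j|(Hc)_j|\le C\epsilon^{1/2}k|y|^2$. We can thus fix $\epsilon$ so small that $\pi^\top Hc\ge k\rho^2/C$.

*The remaining terms.* Lemma 3 gives $|\pi^\top(U+R)|\le Ck\rho(r+\rho\delta_t)/\epsilon$.

Together these bounds yield
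$$
0\ge\pi^\top\nabla L(c)\ge k\rho^2\{C^{-1}-C\epsilon^{-1}(C_1^{-1}+\delta_t)\}.
$$
Since $\delta_t\le C(\rho_0^{\alpha-2}+C_1^{-2})$, this is impossible when $\rho_0$ is small and $C_1$ is large. ∎

We choose $\varepsilon_0$ in Section 3 so small that, for large $n$, every local solution lies in $\mathcal B$. Every local solution is then critical.

**Lemma 5.** *Let $t\to0$ be dyadic, with $t\ge M(C_1+1)r$ and $t^{\alpha-1}\le r$. On $\mathcal E$, for large $n$, every local solution satisfies*
$$
Hc=-U+F-R,\qquad F=\sum_{V_i\le t}f_i\mathbf B(Z_i)w,\qquad |R_j|\le C(kt^{\alpha-1}+r\Gamma_j),\tag{4}
$$
*and $f_i\le Ckr^2/V_i$ for every close observation.*

*Proof.* The left side of (3) vanishes, and the second coordinate of each $w_i$ is at least $1/2$. Lemmas 3 and 4 therefore give
$$
\sum_{V_i\le t}B_j(Z_i)f_i\le Ckr\quad\text{for all }j .
$$
Replacing $w_i$ by $w$ changes each block of (3) by $O(krt\log(1/t))=O(kt^{\alpha-1})$. Absorbing this change into $R$ proves (4).

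Some $B_j(Z_i)$ is at least $1/(\xi+1)$, so $f_i\le Ckr$. This proves the last claim when $V_i\le C'r$, for any fixed $C'$. If $V_i>C'r$ and $C'$ is large, then $D_i\ge V_i/2$, and the claim follows from $kr^2\ge1$. ∎

**Lemma 6.** *Write $y_-=\max(-y,0)$.*

*(a) $\Lambda_g(y)$ is the positive root $f$ of $gf^2+yf=a$. It is convex in $y$, and*
$$
\Lambda_g'=-\frac{\Lambda_g^2}{g\Lambda_g^2+a},\qquad \frac{y_-}g\le\Lambda_g(y)\le\frac{y_-}g+\sqrt{\frac ag}.
$$
*For $y>0$, we have $0\le a/y-\Lambda_g(y)\le a^2g/y^3$.*

*(b) $\Phi(g,\cdot)$ is convex, $|\Phi(g,y)|\le Cg^{-1}(\sqrt g+|y|)^{\alpha+1}$, and*
$$
\Phi(g,y)\ge\frac{y_-^{\alpha+1}}{(\alpha+1)g}-C(\sqrt g+|y|)^{\alpha-1}.
$$

*(c) If $0\le s\le\sqrt g$, then $-Cg^{a/2}\le E\Phi(g,s\mathcal N)\le-g^{a/2}/C$.*

*Proof.* Part (a) follows from the definition. Since $\Phi(g,y)=g^{a/2}\Phi(1,y/\sqrt g)$, we may take $g=1$ in (b) and (c).

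Split the integral defining $\Phi$ at $v_1=2(1+|y|)$. Beyond $v_1$, the expression in braces is $O(v_1^2v^{-3})$ and contributes $O(v_1^{\alpha-1})$. Below $v_1$, the terms $a/v$ and $ay/v^2$ contribute $O(v_1^{\alpha-1})$. The remaining term satisfies $(v+y)_-\le\Lambda_1(v+y)\le Cv_1$. This proves (b). The upper bound also holds with an absolute value inside the integral.

For (c), write $\Lambda=\Lambda_1(v+s\mathcal N)$. Take expectations in $\Lambda^2+(v+s\mathcal N)\Lambda=a$ and apply Gaussian integration by parts. This gives
$$
E\Lambda-\frac av=-\frac1v\,E\Big[\Lambda^2\Big(1-\frac{s^2}{\Lambda^2+a}\Big)\Big].
$$
The right side is negative because $s^2\le1<a$. By Fubini's theorem, $E\Phi(1,s\mathcal N)<0$. This expectation is continuous in $s\in[0,1]$, which proves (c). ∎

## Appendix C. Proof of Theorems

### Proof of Theorem 1

For large $n$, the function $L:\mathcal B\to(-\infty,\infty]$ is lower semicontinuous. It is finite at $c_j\equiv Ae_2$, where $D_i\ge V_i$. It therefore has a minimizer in $\mathcal B$, which is critical.

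On $\mathcal E$, Lemma 4 bounds this minimizer and every local solution by $C_1r$. Since $r\to0$, the minimizer is interior and is itself a local solution. The stated bound follows because $A\le r$. ∎

### Proof of Theorem 2

Take a dyadic $t=Tr$ with $T\asymp(\log n)^{3/(3-\alpha)}$. By (A1) and (A3), the quantities $r$, $t$ and $kt^\alpha$ are bounded by a negative power of $n$. In particular, Lemma 5 applies. We also have $kr^2\ge\log n$ and $kr^{\alpha+1}\le\Delta\log^2n$.

Call a term *negligible* if it is $o_P(n^{-1/2}+\Delta)$. The following orders are negligible.

- **(N1)** $kr^{\alpha+1}T^{\alpha-3}=O(\Delta/\log n)$. This dominates $r^2t^{\alpha-3}$.
- **(N2)** $kr^{\alpha+1}$ times a negative power of $n$ and any power of $\log n$.
- **(N3)** $n^{-1/2}kr^2t^{\alpha/2-1}$. If $A=O(k^{-1/2})$, this is $o(n^{-1/2})$. In the other case of (A3), it equals $kr^{\alpha+1}T^{\alpha/2-1}(nr^\alpha)^{-1/2}$ and is covered by (N2).

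**Step 1: the equation for the intercepts.** The penalty vanishes on constants, so $\sum_i\nabla\ell(V_i,x_i)=0$. Apply Lemma 2 at $x_i$ and, for close observations, also at $0$. This gives
$$
\frac1n\sum_iJ_t(V_i)x_i=-\bar S+wG+O_P\big(r^2t^{\alpha-3}+kr^2t^\alpha\log(1/t)\big),\tag{5}
$$
where
$$
\bar S=\frac1n\sum_iS(V_i),\qquad G=\frac1n\sum_{V_i\le t}\Big(f_i-\frac a{V_i}\Big).
$$
The remainder is negligible by (N1) and (N2).

Put $\Xi=\sum_i\{\mathbf B(Z_i)J_t(V_i)-E[\mathbf B(Z)J_t(V)]\}$. The left side of (5) equals
$$
EJ_t(V)\int c+\frac1n\Xi^\top c-\frac1n\sum_ib(Z_i)J_t(V_i)e_2 .
$$
The last term is centered, with standard deviation $O(n^{-1/2}rt^{\alpha/2-2})=o(n^{-1/2})$. To treat the middle term, put $c^0=-H^{-1}U$.

The quantity $n^{-1}\Xi^\top c^0$ is a double sum over observations. By Lemma 1, its diagonal part has expected norm $O(k^{-1}t^{\alpha-3})$, which is covered by (N1). Its off-diagonal part is a degenerate $U$-statistic, with second moment at most
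$$
C\,E|J_t(V)|^2\,E|S_t(V)|^2\iint|\mathbf B(z)^\top H^{-1}\mathbf B(z')|^2dz\,dz'
\le\frac{Ct^{\alpha-4}}{kn}\le\frac{Ct^{\alpha-2}}n .
$$
Thus $n^{-1}\Xi^\top c^0$ is negligible.

Next, $c-c^0=H^{-1}(F-R)$ by (4). On $\mathcal E$,
$$
|F_j|+|R_j|\le C\Big\{kr^2\sum_{V_i\le t}\frac{B_j(Z_i)}{V_i}+kt^{\alpha-1}+r\Gamma_j\Big\}.
$$
The second moment of the right side is at most
$$
C\{k^2r^4(kt^{\alpha-2}+k^2t^{2\alpha-2})+k^2t^{2\alpha-2}+kr^2t^{\alpha-4}\}\le Ck^3r^4t^{\alpha-2},
$$
where we used $kt^\alpha\le1\le kr^2$. Hence $|c-c^0|^2=O_P(nr^4t^{\alpha-2})$. Also $|\Xi|^2=O_P(nt^{\alpha-4})$. By the Cauchy–Schwarz inequality, $n^{-1}\Xi^\top(c-c^0)=O_P(r^2t^{\alpha-3})$.

Since $EJ_t(V)\to\mathcal I$, we have shown that
$$
\{\mathcal I+o(1)\}\int c=-\bar S+wG+o_P(n^{-1/2}+\Delta).\tag{6}
$$

**Step 2: the weights of close observations.** Put $W(z)=w^\top c^0(z)-b(z)$. On $\mathcal E$, we have $\|W\|_\infty\le Cr$ and
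$$
|R|_\infty\le Ck(t^{\alpha-1}+r\delta_t)\le CkrT^{-2}.
$$
Call a close observation *isolated* if no other close observation has its covariate within distance $(\log n)^2/K$. For an isolated observation, (4) and Lemmas 1 and 2(b) give
$$
\frac a{f_i}=D_i=V_i+W(Z_i)+g(Z_i)f_i+O(rT^{-2}).
$$
Indeed, each weight is at most $Ckr$, so the other close observations contribute at most $Cnr\exp(-\log^2n/C)$. It follows that
$$
f_i=\Lambda_{g(Z_i)}\big(V_i+W(Z_i)+O(rT^{-2})\big).
$$
For $g\asymp k^{-1}$ and $|y-v|\le Cr$, Lemma 6(a) gives
$$
\Lambda_g(y)\le C'kr^2/v,\qquad |\Lambda_g'(y)|\le C'kr^2/v^2,\tag{7}
$$
as one sees by treating $v\le2Cr$ and $v>2Cr$ separately.

Now replace every $f_i$ in $G$ by $\Lambda_{g(Z_i)}(V_i+W(Z_i))$. By (7), the isolated observations change $G$ by
$$
O_P(kr^3T^{-2}t^{\alpha-2})=O_P(kr^{\alpha+1}T^{\alpha-4}),
$$
which is covered by (N1). Given $(V_i,Z_i)$, a close observation fails to be isolated with probability at most $2kt^\alpha\log^2n$. By Lemma 5 and (7), such observations change $G$ by $O_P(kr^2t^{\alpha-1}\cdot kt^\alpha\log^2n)$, which is covered by (N2).

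**Step 3: averaging over close observations.** Condition on the set $\mathcal C$ of close indices and on all the other observations. This fixes $W$. The close observations are then i.i.d. with density $\alpha v^{\alpha-1}t^{-\alpha}$ on $(0,t)\times[0,1]$.

On $\{\|W\|_\infty\le Cr\}$, the bound (7) shows that the modified $G$ has conditional variance $O(|\mathcal C|n^{-2}k^2r^4t^{-2})$. Its conditional mean is $|\mathcal C|/(nt^\alpha)$ times
$$
G_0=\alpha\int_0^1\!\!\int_0^t\Big\{\Lambda_{g(z)}(v+W(z))-\frac av\Big\}v^{\alpha-1}dv\,dz=O(kr^2t^{\alpha-1}).
$$
Since $|\mathcal C|$ is binomial with mean $nt^\alpha$, (N3) shows that $G-G_0$ is negligible. By Lemma 6(a),
$$
G_0=\int_0^1\Phi(g(z),W(z))dz-\frac{a\alpha\,t^{\alpha-2}}{\alpha-2}\int_0^1W+O(r^2t^{\alpha-3}).
$$

We have $ES_t(V)\to0$ and $ES_t(V)S_t(V)^\top\to\mathcal I$. Hence, in operator norm,
$$
\operatorname{Cov}(U)=H_0+o(k).\tag{8}
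$$
Because $|\int\mathbf B|^2\le C/K$, the centered variable $\int W=w^\top\int c^0$ has variance $O(1/n)$. Consequently,
$$
G=\int_0^1\Phi(g(z),W(z))dz+o_P(n^{-1/2}+\Delta).\tag{9}
$$

**Step 4: averaging over the covariate.** Put
$$
X_n(z)=k^{1/2}w^\top c^0(z),\qquad \Psi_{n,z}(y)=\Delta^{-1}\Phi(g(z),k^{-1/2}y-b(z)).
$$
By Lemma 6(b), the functions $\Psi_{n,z}$ are convex and bounded in absolute value by $C(1+y^4)$. They are therefore equicontinuous on compact sets.

The variable $X_n(z)$ is a sum of i.i.d. centered terms bounded by $C/(k^{1/2}t)\to0$. By (8), its variance is $ks^2(z)+o(1)=O(1)$. Each of its moments is thus bounded uniformly in $n$ and $z$. For fixed $z\ne z'$, Lemma 1, (8) and $K\to\infty$ give $\operatorname{Cov}(X_n(z),X_n(z'))\to0$.

Apply the bivariate Lindeberg theorem along subsequences on which the variances converge and $\Psi_{n,z}$, $\Psi_{n,z'}$ converge locally uniformly. With uniform integrability, this yields
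$$
E\Psi_{n,z}(X_n(z))-E\Psi_{n,z}(k^{1/2}s(z)\mathcal N)\to0,\qquad
\operatorname{Cov}\big(\Psi_{n,z}(X_n(z)),\Psi_{n,z'}(X_n(z'))\big)\to0 .
$$
Integrating over $z$ and $z'$, bounded convergence and Chebyshev's inequality give
$$
\int_0^1\Phi(g,W)dz=\int_0^1E\Phi(g,s\mathcal N-b)dz+o_P(\Delta).
$$
The integral on the right is $O(\Delta)$. Combining this with (1), (6) and (9) proves the theorem, with $\mathbf N_n=-\sqrt n\,\mathcal I^{-1}\bar S$. ∎

### Proof of Theorem 3

Here $b=0$, so (A2) and (A3) hold and $\Delta=k^{-a/2}$. Lemmas 1 and 6(c) give $-\mu_n\asymp\Delta$. Moreover,
$$
a/2=(1+\gamma_0)/(2|\gamma_0|),\qquad \sqrt n\,\Delta=(K/n^\kappa)^{a/2}.
$$
Theorem 2 therefore gives (2) when $K=o(n^\kappa)$, and divergence to $-\infty$ when $K/n^\kappa\to\infty$.

If $K/n^\kappa\not\to0$, then $\sqrt n\mu_n$ has a subsequential limit in $[-\infty,0)$. Along that subsequence, $\sqrt n(\hat\beta-\gamma_0)$ tends to $-\infty$ or to a normal law with negative mean, so (2) fails. ∎

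### Proof of Theorem 4

(i) By Lemma 1, $A=O(K^{-\zeta})=O(k^{-1/2})$. Theorem 2 applies with $\Delta\asymp k^{-a/2}\asymp n^{-q}$.

(ii) Put $K_*=n^{1/(2\zeta+1)}$ and $A_*=K_*^{-\zeta}$, so that $A_*^{a}=n^{-q}$. Since $2<\alpha\le2+1/(2\zeta)$, we have
$$
nA_*^\alpha=n^{\kappa_0}\quad\text{with}\quad 0<\kappa_0<1/(2\zeta+1).
$$
Choose $\theta_1>0$ such that $\zeta(\kappa_0+\theta_1)+2\theta_1/\alpha<\zeta/(2\zeta+1)$.

Fix a smooth $1$-periodic function $\psi$ with $\max\psi=\|\psi\|_\infty=1$ that is orthogonal on $[0,1]$ to all polynomials of degree at most $\xi$. A suitable multiple of the $(\xi+1)$th derivative of a bump supported in $(0,1)$, extended periodically, will do. For a fixed positive integer $Q$, consider
$$
\log\sigma_0(z)=A\psi(QKz).\tag{10}
$$
This function is orthogonal to $\mathcal S$. Hence $b=\log\sigma_0$, and (A2) holds for every $\nu$ when $A\to0$. It belongs to $\mathcal F$ whenever $A(QK)^\zeta$ is sufficiently small.

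Let $\epsilon>0$ be a small constant. We split the values of $n$ into three subsequences and treat each separately.

**Case 1: $K\ge\epsilon K_*$.** Take $\sigma_0\equiv1$. Theorem 2 applies, and by Theorem 3,
$$
-\mu_n\asymp\Delta=k^{-a/2}\ge\epsilon^{a/2}n^{-q}.
$$

**Case 2: $n^{\kappa_0+\theta_1}\le K<\epsilon K_*$.** Take (10) with $Q=1$ and $A=A_*$. Since $AK^\zeta\le\epsilon^\zeta$, this function is in $\mathcal F$. Condition (A3) holds, and $kA^2=K_*/K>1/\epsilon$. By Jensen's inequality and Lemma 6(b),
$$
\int_0^1E\Phi(g,s\mathcal N-b)dz\ge\int_0^1\Phi(g,-b)dz\ge kA^{\alpha+1}/C-CA^{\alpha-1},
$$
where $C$ does not depend on $\epsilon$. For small $\epsilon$, it follows that
$$
\mu_n\asymp\Delta\asymp kA^{\alpha+1}\ge n^{-q}.
$$

In Cases 1 and 2, $|\mu_n|\asymp\Delta\ge n^{-q}/C$. If $q<1/2$, Theorem 2 gives the asserted lower bound. If $q=1/2$, it shows that (2) fails, as in the proof of Theorem 3.

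**Case 3: $K<n^{\kappa_0+\theta_1}$.** Take (10) with $A=n^{2\theta_1/\alpha}A_*$ and a large fixed $Q$. By the choice of $\theta_1$, $AK^\zeta\to0$, so this function is in $\mathcal F$ for large $n$. Also $kA^\alpha\ge n^{\theta_1}$, and hence $r/A\to1$.

Apply Lemma 5 with $t\asymp A$. Then $\delta_t\to0$, so $|U|_\infty+|R|_\infty=o(kA)$ on $\mathcal E$. Summing the blocks of (4) gives
$$
\int c=\mathcal I^{-1}w\,\frac1n\sum_{V_i\le t}f_i+o(A).
$$
By (1) and $w^\top(1,-1)^\top=a$, we obtain
$$
\hat\beta-\gamma_0=\frac1a\int_0^1w^\top c(z)dz+o(A).\tag{11}
$$

With probability at least $1-QK\exp\{-kA^\alpha/(CQ)\}\to1$, each of the $QK$ periods of (10) contains an observation with $b(Z_i)\ge3A/4$ and $V_i\le A/4$. For such an observation, $D_i>0$ and Lemma 2(b) imply
$$
w^\top c(Z_i)\ge A/2-O(A^2).
$$
By Lemma 4, the function $w^\top c(\cdot)$ has Lipschitz constant at most $CKA$, where $C$ does not depend on $Q$. If $Q$ is large, it follows that $w^\top c(z)\ge A/4$ for all $z$.

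Since $a<2$, (11) now gives $\hat\beta-\gamma_0\ge A/9$ with probability tending to one. Finally, $n^qA\to\infty$ and $q\le1/2$, so both assertions hold in this case too. ∎

### Proof of Theorem 5

We use a one-step correction with sample splitting, in the manner of Schick (1986). Write $\eta=(\gamma,\log\sigma)$ and $\eta_0(z)=(\gamma_0,\log\sigma_0(z))$.

**The estimating function.** For an integer $p$, let $\mathbf m(\eta)$ and $\Sigma(\eta)$ be the GPD mean and covariance of $\mathbf y=(y,\dots,y^p)^\top$. Both are smooth for $\gamma<0$, and $\Sigma$ is positive definite. Let $\dot{\mathbf m}$ be the Jacobian of $\mathbf m$, and put $\mathcal I_p=\dot{\mathbf m}^\top\Sigma^{-1}\dot{\mathbf m}$.

At $\eta_0(z)$, differentiation under the integral gives $\dot{\mathbf m}=-E[\mathbf yS(V)^\top]$. Thus $\mathcal I_p$ is the covariance of the projection $\tilde S(V)$ of $S(V)$ onto the polynomials in $V$ of degree at most $p$. It does not depend on $z$. Polynomials are dense in $L_2$ of the law of $V$, so $\mathcal I_p\to\mathcal I$.

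Fix $p$ such that $\mathcal I_p$ is invertible and $v_0=(\mathcal I_p^{-1})_{11}\le(1+\gamma_0)^2+\varepsilon$. Define
$$
\chi(y,\eta)=\gamma+\big[\mathcal I_p^{-1}\dot{\mathbf m}^\top\Sigma^{-1}(\mathbf y-\mathbf m)\big]_1,
$$
with all quantities evaluated at $\eta$. Uniformly over $\mathcal F$, this function is Lipschitz in $\eta$ near $\eta_0(z)$, and Taylor's formula gives
$$
E[\chi(Y,\eta)\mid Z=z]=\gamma_0+O(|\eta-\eta_0(z)|^2).
$$

**The estimator.** Split the sample into two halves. On each half, divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. In each bin, estimate $\eta$ from the sample moments by
$$
\gamma=\tfrac12(1-\text{mean}^2/\text{variance}),\qquad \sigma=(1-\gamma)\,\text{mean}.
$$
The responses are bounded and $\log\sigma_0$ is Lipschitz. Hoeffding's inequality therefore shows that these pilot estimators have uniform error $O_P(d_n)$, where $d_n=n^{-1/3}(\log n)^{1/2}$.

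Let $\tilde\beta$ be the average of $\chi(Y_i,\hat\eta(Z_i))$, where $\hat\eta$ is the pilot from the half not containing $i$. Set $\tilde\beta=0$ if this is undefined.

Conditionally on the pilot, replacing $\hat\eta$ by $\eta_0$ in either half changes the average by a term with mean $O_P(d_n^2)$ and variance $O_P(d_n^2/n)$. This term is $o_P(n^{-1/2})$. Finally,
$$
\chi(Y_i,\eta_0(Z_i))-\gamma_0=-[\mathcal I_p^{-1}\tilde S(V_i)]_1
$$
has a fixed distribution with mean zero and variance $v_0$. The central limit theorem completes the proof. ∎

## References

Agmon, S. (1982). *Lectures on exponential decay of solutions of second-order elliptic equations*. Princeton University Press.

Belzile, L. R. and Davison, A. C. (2022). Improved inference on risk measures for univariate extremes. *Annals of Applied Statistics* **16** 1524–1549.

Chavez-Demoulin, V. and Davison, A. C. (2005). Generalized additive modelling of sample extremes. *Journal of the Royal Statistical Society, Series C* **54** 207–222.

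Chen, L. and Zhou, C. (2026). Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137.

Davison, A. C. and Smith, R. L. (1990). Models for exceedances over high thresholds. *Journal of the Royal Statistical Society, Series B* **52** 393–425.

de Boor, C. (2001). *A practical guide to splines*. Springer.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* **43** 491–499.

Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. *Annals of Applied Probability* **14** 1179–1201.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110** 14557–14562.

Giles, D. E., Feng, H. and Godwin, R. T. (2016). Bias-corrected maximum likelihood estimation of the parameters of the generalized Pareto distribution. *Communications in Statistics – Theory and Methods* **45** 2465–2483.

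Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* **16** 356–366.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* **14** 1139–1151.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* **72** 67–90.

Smith, R. L. (1987). Estimating tails of probability distributions. *Annals of Statistics* **15** 1174–1207.

Yoshida, T. (2023). Asymptotic theory for extreme value generalized additive models. arXiv:2303.02402. Numbering refers to the revised version, in which the rates are expressed through $p_N$.

Yoshida, T., Momoki, K. and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

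Youngman, B. D. (2022). evgam: An R package for generalized additive extreme value models. *Journal of Statistical Software* **103** 1–26.
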